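\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Certifying Non-Negative Image Deconvolution Without a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniqueness and stability guarantees for non-negative least-squares (NNLS) and the lasso have two ingredients: a dual point that eliminates features, and a rank condition on the features that remain.
We prove that for band-limited deconvolution in two dimensions the first ingredient supplies the second.
The features located at the strict local extrema of any back-projected dual point are linearly independent.
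Hence, for every right-hand side, the gridless solution is unique whenever finitely many dual constraints are active.
Our main result is a quantitative form of this fact for the Airy point spread function.
The features at extrema of curvature at least $\lambda$ have smallest singular value at least a fixed power of $\lambda$, however many there are and however large the field of view.
The duality gap then bounds the brightness errors of all curved sources, with absolute constants and no assumption on the rest of the image.
We also obtain an iteration bound for projected gradient descent that is free of condition numbers.
The independence statement is false for saddle points and false in three dimensions.
\end{abstract}

\section{Introduction}

Safe feature elimination uses a dual feasible point to discard features that appear in no solution \cite{EVR,FGS}.
Folberth and Becker \cite{FB} turned it into a uniqueness certificate for NNLS problems from super-resolution microscopy.
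They eliminate features, test the rank of the reduced matrix $A_{\rm red}$, and bound the distance to the solution using $\sigma_{\min}(A_{\rm red})$.
Their matrix has condition number about $10^{20}$, and nothing in the theory says that $A_{\rm red}$ should be any better.
The alternative criterion of Slawski and Hein \cite{SH} needs the features to be in general linear position.
This cannot be checked for a large matrix, and it never holds for a continuous two-dimensional family of features \cite{Mai}.

The same difficulty runs through the theory of super-resolution.
In one dimension the active features form a Vandermonde system, so any non-constant dual polynomial certifies uniqueness \cite{DDF}.
In two dimensions, guarantees rest on separation \cite{CF}, on Rayleigh regularity \cite{MC}, or on having $\cO(\sqrt m)$ sources for $m$ measurements \cite{EBT,KR}.
General results assume a dual certificate and, in addition, injectivity on the support or uniqueness \cite{GHS,DP,FGW}.
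Wang \cite{Wan} recently proved uniqueness of the Gaussian mixture maximum likelihood estimator in every dimension, for almost every choice of the sample points.

We show that for planar images the additional assumption is redundant.
Let $p$ be the back-projection of a dual point.
Theorem \ref{thm:exact} says that the features at all strict local extrema of $p$ are independent.
Theorem \ref{thm:main}, our main result, is an inequality that makes this robust at the non-degenerate extrema.
It holds for arbitrary signed measures, and its constant does not depend on the field of view.
It gives $\sigma_{\min}(A_{\rm red})\ge\lambda^{27}/C$ for the features at extrema of curvature at least $\lambda$.
A global rank test is thereby replaced by a pointwise test on a $2\times2$ Hessian.
Separation does not explain the bound: sets with the spacing that curvature guarantees can exceed the Nyquist density.

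The closest earlier ideas come from algebraic geometry.
It is classical that the singular points of a reduced plane curve impose independent conditions on curves of the same degree; this underlies Brusotti's theorem \cite{Bru}.
The case of Theorem \ref{thm:exact} in which all extrema have the same value is a toric variant of that fact.
Using the signs of Jacobians in a residue formula is Petrovskii's idea \cite{Pet,Kho}, and the relation between residues and Bezoutians is well known \cite{BCRS}.
To our knowledge, the statement for all strict extrema and all of the quantitative bounds are new.

Section \ref{sec:prelim} describes the imaging model and its dual.
Section \ref{sec:ineq} proves the main inequality, and Section \ref{sec:exact} treats degenerate extrema.
Section \ref{sec:cert} derives the certificates and the iteration bound.
Section \ref{sec:ex} gives examples that mark the limits of the results.

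\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm over the field of view, and $x\wedge y=x_1y_2-x_2y_1$.
The letter $C$ denotes absolute constants that may change from line to line.
Our model is an ideal microscope, with lengths scaled so that the cutoff frequency is $1$:
\begin{itemize}
\item The field of view is $T=\reals^2/L\ints^2$, with $L\ge10$ arbitrary. Functions and measures on $T$ are identified with their periodic extensions.
\item The point spread function is the Airy pattern $h(z)=J_1(|z|/2)^2/(\pi|z|^2)$, whose Fourier transform is $\hat h(\xi)=\frac4\pi\int_{|\xi|}^1\sqrt{1-t^2}\,dt$ for $|\xi|\le1$, and zero otherwise.
\item The operator $A$ is convolution with $h$. The feature at $z\in T$ is $a_z=A\delta_z$.
\item The data $b$ is a bounded real function on $T$.
\end{itemize}
Pixel data sampled above the Nyquist rate fit this model by Parseval's identity.
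We will use that $h\ge0$, $\int h=1$, $h>0$ on $|z|\le2$, and $h+|\nabla h|\le C(1+|z|)^{-3}$.

The primal problem is NNLS over measures on $T$,
\begin{equation}
\label{eq:primal}
\min_{\mu\ge0}\ \tfrac12\|A\mu-b\|^2 .
\end{equation}
Restricting $\mu$ to a grid gives an ordinary NNLS problem.
The dual maximizes $\frac12\|b\|^2-\frac12\|\nu+b\|^2$ subject to $A\nu\ge0$.
We call $p=A\nu$ the back-projection of $\nu$; thus $p(z)=\langle a_z,\nu\rangle$.
The duality gap of a feasible pair is
\begin{equation}
\label{eq:gap}
\epsilon(\mu,\nu)=\int_Tp\,d\mu+\tfrac12\|A\mu-b-\nu\|^2 .
\end{equation}
Solutions $\mu^\ast$ exist by weak compactness, and they all give the same dual optimal point $\nu^\ast=A\mu^\ast-b$.
The KKT conditions say that $p^\ast=A\nu^\ast$ is non-negative and vanishes on the support of $\mu^\ast$.

By Bernstein's inequality, a derivative in a unit direction does not increase the supremum norm of a function with spectrum in the unit disc.
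So if $\|\nu\|_\infty\le1$, then $p$ and all its iterated directional derivatives are bounded by $1$.

Tile $T$ by square cells $Q_i$ of side $L/\lceil L\rceil$.
For a signed measure $c$ put
$$
\|c\|_Q=\Big(\sum_i|c|(Q_i)^2\Big)^{1/2}.
$$
For a kernel $k(z,w)$ on $\reals^2\times\reals^2$ that is invariant under simultaneous translation by $L\ints^2$, put
$$
k[c,c']=\int_{[0,L)^2}\int_{\reals^2}k(z,w)\,dc(z)\,dc'(w).
$$
It does not matter which of the two variables is restricted to $[0,L)^2$.
If $|k(z,w)|\le\kappa(|z-w|)$ with $\kappa$ non-increasing, Young's inequality on the cells gives
\begin{equation}
\label{eq:young}
|k[c,c']|\le C\Big(\kappa(0)+\int_{\reals^2}\kappa(|z|)\,dz\Big)\|c\|_Q\|c'\|_Q .
\end{equation}
In the same way, if $c'$ is obtained from $c$ by moving each point $z$ a distance at most $d(z)\le1$, then
\begin{equation}
\label{eq:move}
\|Ac\|\le C\|c\|_Q,\qquad \|A(c-c')\|\le C\|d\cdot c\|_Q .
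\end{equation}

\section{A Curvature Inequality}
\label{sec:ineq}

Throughout this section $p=A\nu$ with $\nu$ real and $\|\nu\|_\infty\le1$.
We do not need $\nu$ to be dual feasible.
For $0<\lambda\le1$, call $z$ a \emph{$\lambda$-curved extremum} if $\nabla p(z)=0$ and either $\nabla^2p(z)\succeq\lambda I$ or $\nabla^2p(z)\preceq-\lambda I$.
Let $z_1,z_2,\ldots$ be such points and let $D_k$ be the closed disc of radius $\lambda/4$ about $z_k$.
Since the Hessian is $1$-Lipschitz,
\begin{equation}
\label{eq:disc}
|\nabla p(z)|\ge\tfrac\lambda2|z-z_k|\quad\text{and}\quad\det\nabla^2p(z)\ge\tfrac{\lambda^2}4\qquad\text{for }|z-z_k|\le\tfrac\lambda2 .
\end{equation}
In particular the discs $D_k$ are disjoint.
Write $J=\det\nabla^2p=J_+-J_-$, with positive and negative parts $J_\pm$, and define
$$
\rho=|\nabla p|+J_- .
$$
The function $\rho$ vanishes at every local extremum, including degenerate and non-isolated ones.

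We will construct a quadratic form on measures that can be estimated in two ways.
It is small when $Ac$ is small, and it is nearly diagonal and non-negative when $c$ lies near the extrema.

\subsection{The Bezoutian Kernel}

For a smooth vector field $X=(u,v)$ define
\begin{equation}
\label{eq:bez}
B(z,w)=\int_0^1\!\!\int_0^1\nabla u(sz+(1-s)w)\wedge\nabla v(tz+(1-t)w)\,ds\,dt .
\end{equation}
Fix a real, even Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in the unit disc.

\begin{lemma}
\label{lem:bez}
Let $0<\tau\le1/8$, and let $X$ be a real vector field on $T$, bounded by an absolute constant, with spectrum in $|\xi|\le1-2\tau$.
Then
\begin{equation}
\label{eq:diag}
B(z,z)=\det DX(z),\qquad |B(z,w)|\le C\,\frac{|X(z)-X(w)|}{|z-w|}.
\end{equation}
Moreover, for every signed measure $c$ the kernel $H(z,w)=\psi(\tau(z-w))B(z,w)$ satisfies
\begin{equation}
\label{eq:spectral}
|H[c,c]|\le C\tau^{-5/2}\|Ac\|\,\|c\|_Q .
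\end{equation}
\end{lemma}

\begin{proof}
The value on the diagonal is immediate.
For $z\ne w$, let $\partial_\parallel$ and $\partial_\perp$ be the derivatives along and across $z-w$.
The integrand of \eqref{eq:bez} is $\partial_\parallel u\,\partial_\perp v-\partial_\perp u\,\partial_\parallel v$.
Integrating $\partial_\parallel u$ in $s$ gives $(u(z)-u(w))/|z-w|$, and likewise for $\partial_\parallel v$ in $t$.
This proves \eqref{eq:diag}.

Let $B_0$ be the part of \eqref{eq:bez} over the triangle $s+t\le1$, and let $H_0=\psi(\tau(z-w))B_0$.
The same integrations, now over $[0,1-t]$ and $[0,1-s]$, give $|B_0(z,w)|\le C/(1+|z-w|)$.
The substitution $(s,t)\mapsto(1-s,1-t)$ shows that $B(z,w)=B_0(z,w)+B_0(w,z)$.
Hence $H[c,c]=2H_0[c,c]$.

For fixed $w$, the integrand of \eqref{eq:bez} has spectrum in $|\xi|\le(s+t)(1-2\tau)$ as a function of $z$.
So $H_0(\cdot,w)$ is a Schwartz function with spectrum in $|\xi|\le1-\tau$.
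If $\Pi c$ is the part of the Fourier series of $c$ in that disc, it follows that $H_0[c,c]=H_0[\Pi c,c]$.
Apply \eqref{eq:young} with $\kappa(x)=C(1+x)^{-1}(1+\tau x)^{-4}$ to get
$$
|H[c,c]|\le C\tau^{-1}\|\Pi c\|_Q\|c\|_Q\le C\tau^{-1}\|\Pi c\|\,\|c\|_Q .
$$
Finally $\hat h\ge\tau^{3/2}/C$ on the disc, so $\|\Pi c\|\le C\tau^{-3/2}\|Ac\|$.
\end{proof}

The dimension enters through the fact that one of $s+t$ and $(1-s)+(1-t)$ is at most $1$.
In $d$ dimensions this bound would be $d/2$.

\subsection{Removing the Edge of the Spectrum}

Lemma \ref{lem:bez} needs a margin below the cutoff frequency, which $\nabla p$ does not have.
We create one using the decay of $\hat h$ at the cutoff.

\begin{lemma}
\label{lem:edge}
For $0<\tau\le1/8$ we can write $\nabla p=X+Y$, where $X$ is real with spectrum in $|\xi|\le1-2\tau$, $\|Y\|_\infty+\|DY\|_\infty\le C\tau^{1/2}$, and
\begin{equation}
\label{eq:edge}
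\sum_i\frac{\sup_{Q_i}|Y|^2}{(1+\tau|x_i-x|)^4}\le C\tau\qquad\text{for all }x\in\reals^2 .
\end{equation}
The sum is over all cells of the plane, and $x_i$ is the center of $Q_i$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$.
Let $Y$ be the image of $\nu$ under the Fourier multiplier $i\xi\hat h(\xi)\chi((1-|\xi|)/\tau)$.
Then $X=\nabla p-Y$ has the required spectrum.
We have $Y=\sum Y_\sigma$ over $\sigma=\tau,\tau/2,\ldots$, where $Y_\sigma$ has the multiplier
$$
m_\sigma(\xi)=i\xi\hat h(\xi)\Big[\chi\Big(\frac{1-|\xi|}\sigma\Big)-\chi\Big(\frac{2(1-|\xi|)}\sigma\Big)\Big].
$$
It is supported where $\sigma\le1-|\xi|\le4\sigma$, so $|\partial^\beta m_\sigma|\le C\sigma^{3/2-|\beta|}$ for $|\beta|\le2$.
By the Leibniz rule, multiplication by $m_\sigma$ has norm at most $C\sigma^{3/2}$ for the Sobolev norm $\|(1-\sigma^2\Delta)F\|_{L^2(\reals^2)}$.
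Put $W_\sigma(z)=1+\sigma^2|z-x|^2$.
Plancherel's theorem, translation invariance and duality give
$$
\|Y_\sigma/W_\sigma\|_{L^2(\reals^2)}\le C\sigma^{3/2}\|\nu/W_\sigma\|_{L^2(\reals^2)}\le C\sigma^{1/2}.
$$
Since $W_\tau\ge W_\sigma$, summing yields $\|Y/W_\tau\|_{L^2(\reals^2)}\le C\tau^{1/2}$.

Being band-limited, $Y$ equals its convolution with a fixed Schwartz function.
Therefore
$$
\sup_{Q_i}|Y|^2\le C\int|Y(z)|^2(1+|z-x_i|)^{-8}\,dz .
$$
Divide by $W_\tau(x_i)^2$, use $W_\tau(z)\le2W_\tau(x_i)(1+|z-x_i|)^2$, and sum over $i$.
This proves \eqref{eq:edge}.
Taking $x=x_i$ bounds $Y$, and Bernstein's inequality bounds $DY$.
\end{proof}

\subsection{The Data Control the Mass at Curved Extrema}

\begin{theorem}
\label{thm:main}
Let $p=A\nu$ with $\|\nu\|_\infty\le1$, and let $z_k$ be distinct $\lambda$-curved extrema of $p$.
Then every signed measure $c$ on $T$ satisfies
$$
\lambda^2\sum_kc(D_k)^2\le C\,\|c\|_Q^{13/7}\big(\|Ac\|+\|\rho c\|_Q\big)^{1/7},
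$$
where $C$ does not depend on $L$, $\nu$, $\lambda$ or $c$.
\end{theorem}

\begin{proof}
We prove that for every $0<r\le1$,
\begin{equation}
\label{eq:withr}
\lambda^2\sum_kc(D_k)^2\le C\|c\|_Q\Big(r\|c\|_Q+r^{-6}\big(\|Ac\|+\|\rho c\|_Q\big)\Big).
\end{equation}
The discs are disjoint, so $\sum_kc(D_k)^2\le C\|c\|_Q^2$.
This proves the theorem when $\|Ac\|+\|\rho c\|_Q\ge\|c\|_Q$; otherwise the theorem follows by minimizing \eqref{eq:withr} over $r$.
It also proves \eqref{eq:withr} when $r>\lambda^2/8$.
So assume $r\le\lambda^2/8$ and set $\tau=r^{11/5}$.
Then $\tau\log(1/\tau)\le Cr^2$.
Take $X,Y$ from Lemma \ref{lem:edge}, and let $H$ be the kernel of Lemma \ref{lem:bez} for $X$.

Fix a smooth $g\ge0$ supported in the unit disc with $\int g^2=1$, and let $g_r(z)=g(z/r)/r$.
Define
$$
S(z,w)=\int_{\reals^2}g_r(x-z)g_r(x-w)\,dx,\qquad
G(z,w)=\int_{\reals^2}J_+(x)g_r(x-z)g_r(x-w)\,dx .
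$$
Both vanish for $|z-w|>2r$, and $G[c,c]=\int_TJ_+(g_r*c)^2$.
We estimate the two terms of $H-G=(HS-G)+H(1-S)$.

\emph{Near the diagonal.}
For $|z-w|\le2r$ we have $H(z,w)=\det DX(z)+\cO(r)=J(z)+\cO(r)$, because $\|DY\|_\infty\le Cr$.
For $|x-z|\le r$ we have $J_+(x)=J(z)+J_-(z)+\cO(r)$.
Hence $|HS-G|\le C(r+\rho(z))$, and \eqref{eq:young} gives
$$
|(HS-G)[c,c]|\le C\|c\|_Q\big(r\|c\|_Q+\|\rho c\|_Q\big).
$$

\emph{Away from the diagonal.}
Since $|1-S|\le C|z-w|/(r+|z-w|)$, the bound \eqref{eq:diag} gives
$$
|H(1-S)|\le C\,\frac{\rho(z)+\rho(w)+|Y(z)-Y(w)|}{(r+|z-w|)(1+\tau|z-w|)^4}.
$$
By \eqref{eq:young}, the terms with $\rho$ contribute at most $C\tau^{-1}\|\rho c\|_Q\|c\|_Q$.
Where $|z-w|\le1$, the term with $Y$ is at most $C\|DY\|_\infty$ and contributes at most $Cr\|c\|_Q^2$.
For the rest put $c_i=|c|(Q_i)$, $y_i=\sup_{Q_i}|Y|$ and $d_{ij}=|x_i-x_j|$, with $i$ ranging over the plane and $j$ over one period.
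By symmetry in $z$ and $w$, the contribution is at most $C$ times
$$
\sum_{i,j}\frac{y_ic_ic_j}{(1+d_{ij})(1+\tau d_{ij})^4}
\le\Big(\sum_{i,j}\frac{y_i^2c_j^2}{(1+\tau d_{ij})^4}\Big)^{1/2}
\Big(\sum_{i,j}\frac{c_i^2}{(1+d_{ij})^2(1+\tau d_{ij})^4}\Big)^{1/2}.
$$
The first sum on the right is at most $C\tau\|c\|_Q^2$ by \eqref{eq:edge}.
The second is at most $C\log(1/\tau)\|c\|_Q^2$.
So this contribution is also at most $Cr\|c\|_Q^2$.
Together with \eqref{eq:spectral}, we have shown that every signed measure satisfies
\begin{equation}
\label{eq:weighted}
\int_TJ_+(g_r*c)^2\le C\|c\|_Q\big(r\|c\|_Q+\tau^{-5/2}\|Ac\|+\tau^{-1}\|\rho c\|_Q\big).
\end{equation}

\emph{Collapsing the discs.}
Form $c'$ from $c$ by moving all mass in each $D_k$ to $z_k$.
Then $\|c'\|_Q\le C\|c\|_Q$ and $\|\rho c'\|_Q\le\|\rho c\|_Q$.
By \eqref{eq:move} and \eqref{eq:disc},
\begin{equation}
\label{eq:collapse}
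\|A(c-c')\|\le C\lambda^{-1}\|\rho c\|_Q .
\end{equation}
Since $r\le\lambda/8$, we have $(g_r*c')(x)=c(D_k)g_r(x-z_k)$ for $|x-z_k|\le r$.
Thus the left side of \eqref{eq:weighted} for $c'$ is at least $\frac14\lambda^2\sum_kc(D_k)^2$.
As $\tau^{-5/2}\lambda^{-1}\le r^{-6}$, this gives \eqref{eq:withr}.
\end{proof}

\begin{corollary}
\label{cor:sigma}
In the setting of Theorem \ref{thm:main}, let $A_{\rm red}$ have the columns $a_{z_k}$.
Then $\sigma_{\min}(A_{\rm red})\ge\lambda^{27}/C$ and $\sigma_{\max}(A_{\rm red})\le C/\lambda$.
\end{corollary}

\begin{proof}
Let $c=\sum_k\alpha_k\delta_{z_k}$ with $\sum_k\alpha_k^2=1$.
Each cell contains at most $C\lambda^{-2}$ of the points, so $\|c\|_Q\le C/\lambda$, and \eqref{eq:move} gives the upper bound.
Since $\rho c=0$, Theorem \ref{thm:main} gives $\lambda^2\le C\lambda^{-13/7}\|Ac\|^{1/7}$.
\end{proof}

\section{What Happens When the Curvature Vanishes?}
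\label{sec:exact}

The bound of Corollary \ref{cor:sigma} tends to zero with $\lambda$.
Independence nevertheless persists at all strict extrema, and for every convex aperture.

We use the following standard facts from \cite{CLS} and \cite[Chapter II]{BHPV}.
Let $M$ be a two-dimensional lattice polygon, and let $\Sigma$ be a smooth toric surface whose fan refines the normal fan of $M$.
Then $H^1(\Sigma,\cO_\Sigma)=0$, and the canonical divisor is $-\partial$, where $\partial$ is the toric boundary.
The Laurent polynomials with exponents in $M$ are the sections of a line bundle $\cL$.
A reduced curve $\Gamma$ cut out by a section of $\cL$ has dualizing sheaf $\omega_\Gamma=\cL(-\partial)|_\Gamma$, and Serre duality holds on $\Gamma$.
If a section of $\omega_\Gamma$ has poles only at smooth points, its residues sum to zero.

\begin{theorem}
\label{thm:exact}
Let $p$ be a real trigonometric polynomial on $T$ with spectrum in a convex set $K$, and let $E$ be the set of its strict local extrema.
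Then every function on $E$ is the restriction of a trigonometric polynomial with spectrum in $K$.
In particular, if $p=A\nu$, the features $a_z$, $z\in E$, are linearly independent.
\end{theorem}

\begin{proof}
Rescale so that $L=2\pi$, and regard trigonometric polynomials as Laurent polynomials in $e^{iz_1},e^{iz_2}$.
The set $E$ is finite and consists of isolated critical points, because $p$ has finitely many critical values and each level set has finitely many isolated points.
Assume $E\ne\emptyset$.
The field $\nabla p$ has index $+1$ at an isolated minimum \cite{Ama}, and in the plane the same then holds at an isolated maximum.

\emph{Choice of a curve.}
Let $q$ be the greatest common divisor of $\partial_1p$ and $\partial_2p$.
Conjugation changes $q$ by a unit.
So after multiplying by a constant and by $e^{i\gamma\cdot z}$ with $\gamma\in\frac12\ints^2$, we may take $q$ real.
For a generic real $\theta$ put
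$$
u=(\partial_1p+\theta\,\partial_2p)/q,\qquad v=\partial_2p/q .
$$
These are real and coprime, $u$ is squarefree by Bertini's theorem, and the Newton polygon of $u$ contains the spectrum of $v$.
On a small punctured disc about $z\in E$ the function $q$ has no zero, and hence has constant sign.
So $(u,v)$ has index $+1$ at $z$, and in particular vanishes there.
The Newton polygon of $u$ is therefore two-dimensional, since coprime polynomials in one variable have no common zero.

Newton polygons add under multiplication.
Thus if $\beta$ is a vertex of the Newton polygon of $q$, the Newton polygon $M$ of $e^{i\beta\cdot z}u$ is a lattice polygon contained in $K$.
It is centrally symmetric, so we may take the fan of $\Sigma$ to be symmetric.
Then the conjugation $z\mapsto\bar z$ extends to $\Sigma$.
The section $e^{i\beta\cdot z}u$ cuts out a reduced curve $\Gamma$ with no component in $\partial$.
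The residue of $(v/u)\,dz_1\wedge dz_2$ is a section $\Omega$ of $\omega_\Gamma(\partial)$.

\emph{Duality.}
Every section of $\cL|_\Gamma$ extends to $\Sigma$, because $H^1(\Sigma,\cO_\Sigma)=0$.
So it suffices to prove $H^1(\Gamma,\mathcal I_E\otimes\cL)=0$, where $\mathcal I_E$ is the ideal sheaf of $E$ on $\Gamma$.
The dual of this space is $\operatorname{Hom}(\mathcal I_E,\cO_\Gamma(-\partial))$.
Its elements are rational functions $\varphi$ on $\Gamma$ that are sections of $\cO_\Gamma(-\partial)$ away from $E$, and satisfy $\varphi\,\mathfrak m_z\subseteq\cO_{\Gamma,z}$ for the maximal ideal at each $z\in E$.
The space is stable under conjugation, so it is enough to show that every real $\varphi$ in it is zero.

If $z\in E$ is a singular point of $\Gamma$, then $\varphi\,\mathfrak m_z\subseteq\mathfrak m_z$, since otherwise $\mathfrak m_z$ would be principal.
Hence $\varphi$ is integral over $\cO_{\Gamma,z}$.
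Since $v(z)=0$, every $\varphi^j\Omega$ with $j\ge1$ is also a regular section of $\omega_\Gamma$ at $z$.
These forms are regular along $\partial$ as well, so their poles lie at smooth points in $E$.

\emph{Positivity.}
At a smooth point $z\in E$, parametrize $\Gamma$ by the time $t$ of the flow of $(-\partial_2u,\partial_1u)$.
Then
$$
\Omega=v\,dt,\qquad v=\kappa_zt^{n_z}+\cdots,\qquad\varphi=\alpha_z/t+\cdots,
$$
with $\kappa_z\ne0$ and $\alpha_z$ real.
The coordinates $(u,t)$ are positively oriented, so index $+1$ means that $n_z$ is odd and $\kappa_z>0$.
Suppose some $\alpha_z\ne0$, and let $n$ be the least $n_z$ among such points.
Then $\varphi^{n+1}\Omega$ has at least one pole, all its poles are simple, and each residue is $\alpha_z^{n+1}\kappa_z>0$.
This contradicts the residue theorem.

So $\varphi$ is holomorphic on the normalization of $\Gamma$, and is constant on each component.
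Each component meets $\partial$, where $\varphi$ vanishes.
Hence $\varphi=0$.
For the last claim take $K$ to be the open unit disc, on which $\hat h\ne0$.
\end{proof}

\section{Certifying NNLS Solution Uniqueness and Accuracy}
\label{sec:cert}

Let $\hat\mu,\hat\nu$ be a feasible pair with duality gap $\epsilon$, and let $\hat p=A\hat\nu$.
Every solution has $\epsilon(\mu^\ast,\hat\nu)\le\epsilon$, so \eqref{eq:gap} gives $\|\hat\nu-\nu^\ast\|^2\le2\epsilon$.
Hence $\|\hat p-p^\ast\|_\infty\le s$, where $s=\sqrt{2\epsilon}\,\|a_0\|$.
The sphere test of \cite{FGS,FB} eliminates every $z$ with $\hat p(z)>s$.

\subsection{Uniqueness}

\begin{corollary}
\label{cor:unique}
The following hold for every $b$.
\begin{enumerate}
\item If $p^\ast$ has finitely many zeros, then \eqref{eq:primal} has a unique solution.
\item If $\nabla^2\hat p(z)\succ sI$ at every $z$ that survives the sphere test, then \eqref{eq:primal} has a unique solution.
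If all zeros of $p^\ast$ are non-degenerate, this test succeeds for all small $\epsilon$.
\item All solutions have the same mass at each non-degenerate zero of $p^\ast$, whatever the rest of the zero set looks like.
\end{enumerate}
\end{corollary}

\begin{proof}
The difference $c$ of two solutions is supported on the zeros of $p^\ast$ and has $Ac=0$.
If there are finitely many zeros, they are strict minima, so $c=0$ by Theorem \ref{thm:exact}.

For the second claim, Bernstein's inequality shows that $\nabla^2\hat p$ and $\nabla^2p^\ast$ differ by at most $s$.
So the test forces every zero of $p^\ast$ to be non-degenerate, and there are then finitely many.
Conversely, the surviving set lies in $\{p^\ast\le2s\}$, which shrinks to the zero set as $\epsilon\to0$.

The third claim is Theorem \ref{thm:main} for a multiple of $\nu^\ast$, since $Ac=0$ and $\rho c=0$.
\end{proof}

The first claim also holds for the lasso over signed measures.
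There the support of a solution lies where $|p^\ast|$ attains the penalty parameter, and Theorem \ref{thm:exact} handles the maxima and minima together.

\subsection{Distance to a Solution}

The next theorem replaces the bound of \cite{FB} that involves $\sigma_{\min}(A_{\rm red})$.
It applies even when the solution is not unique.
Its normalization is reached by scaling $b$, $\hat\mu$ and $\hat\nu$ together.

\begin{theorem}
\label{thm:dist}
Suppose $\|b\|_\infty\le1$, $\|\hat\nu\|_\infty\le1$ and $\epsilon\le L^2$.
Let $z_k$ be the $\lambda$-curved minima of $\hat p$.
Then every solution $\mu^\ast$ of \eqref{eq:primal} satisfies
\begin{align}
\frac1{L^2}\sum_k\big(\hat\mu(D_k)-\mu^\ast(D_k)\big)^2&\le\frac C{\lambda^2}\Big(\frac\epsilon{L^2}\Big)^{1/14},\label{eq:bright}\\
\sum_k\int_{D_k}|z-z_k|^2\,d(\hat\mu+\mu^\ast)&\le\frac{8\epsilon}\lambda.\label{eq:position}
\end{align}
If in addition $\hat p\ge\kappa>0$ outside the discs, then
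$\sum_k(\hat\mu(D_k)-\mu^\ast(D_k))^2\le C\lambda^{-54}(\lambda^{-2}+\kappa^{-1})\,\epsilon$.
\end{theorem}

\begin{proof}
Let $\mu$ be $\hat\mu$ or $\mu^\ast$, and put $e=A\mu-b-\hat\nu$.
By \eqref{eq:gap}, $\int\hat p\,d\mu\le\epsilon$ and $\|e\|^2\le2\epsilon$.
On $D_k$ we have $\hat p\ge\lambda|z-z_k|^2/4$, which proves \eqref{eq:position}.

We next bound $\rho$.
Since $\hat p\ge0$ has second derivatives bounded by $1$, we have $|\nabla\hat p|^2\le2\hat p$.
For a unit vector $y$ and any $t$,
$$
0\le\hat p(z+ty)+\hat p(z-ty)\le2\hat p(z)+t^2\partial_y^2\hat p(z)+t^4/12 .
$$
Optimizing in $t$ gives $\nabla^2\hat p\succeq-\sqrt{\hat p}\,I$.
Hence $J_-\le\sqrt{\hat p}$ and $\rho\le3\sqrt{\hat p}$.

Let $e_i$ be the $L^2$ norm of $e$ on $Q_i$.
Positivity of $h$ gives $\mu(Q_i)\le CA\mu$ on $Q_i$, so $\mu(Q_i)\le C(1+e_i)$.
It follows that $\|\mu\|_Q\le CL$.
Treating $e_i\le1$ and $e_i>1$ separately, we also get
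$$
\Big(\int_{Q_i}\sqrt{\hat p}\,d\mu\Big)^2\le\mu(Q_i)\int_{Q_i}\hat p\,d\mu\le C\int_{Q_i}\hat p\,d\mu+Ce_i^2 .
$$
Thus $c=\hat\mu-\mu^\ast$ satisfies $\|c\|_Q\le CL$ and $\|Ac\|+\|\sqrt{\hat p}\,c\|_Q\le C\sqrt\epsilon$.
Theorem \ref{thm:main} now gives \eqref{eq:bright}.

Under the additional assumption, the part of $c$ outside the discs has $Q$-norm at most $C\sqrt{\epsilon/\kappa}$.
With \eqref{eq:move} and \eqref{eq:collapse}, this gives $\|\sum_kc(D_k)a_{z_k}\|\le C(\lambda^{-1}+\kappa^{-1/2})\sqrt\epsilon$.
Corollary \ref{cor:sigma} completes the proof.
\end{proof}

The theorem is also a recovery guarantee that needs only one certificate.
Suppose $A\nu\ge0$ vanishes on the support of an object $\mu_0\ge0$, and that $\nu$ and $A\mu_0$ are bounded by $1/2$.
Then $(\mu_0,\nu)$ is optimal for $b=A\mu_0-\nu$.
Any $\hat\mu\ge0$ with $\|A\hat\mu-A\mu_0\|\le\sigma L$, $\sigma\le1$, has gap at most $\sigma L^2$.
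So its squared brightness error over the $\lambda$-curved sources is at most $C\lambda^{-2}\sigma^{1/14}$ per unit area.

\subsection{How Many Iterations Are Sufficient?}

We now return to NNLS on a grid, where the matrix can be arbitrarily ill-conditioned.

\begin{corollary}
\label{cor:pgd}
There is an absolute constant $c_0>0$ with the following property.
Let $\|b\|_\infty\le c_0$, and restrict \eqref{eq:primal} to a square grid of spacing $\eta\le c_0$, with matrix $A_\eta$.
Let $\hat\mu$ be the result of at least $\eta^{-4}$ projected gradient steps from zero, with step size $\|A_\eta\|^{-2}$.
If $z_k$ are the $\lambda$-curved minima of $p^\ast$, then every solution $\mu^\ast$ of \eqref{eq:primal} satisfies
$$
\frac1{L^2}\sum_k\big(\hat\mu(D_k)-\mu^\ast(D_k)\big)^2\le C\lambda^{-2}\eta^{1/7}.
$$
\end{corollary}

\begin{proof}
Let $\mu$ solve either \eqref{eq:primal} or the grid problem.
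The KKT conditions give $A^2\mu=Ab\le c_0$ on its support.
Since $h*h$ is continuous and positive, every cell has mass at most $Cc_0$.
Hence $\|\nu^\ast\|_\infty\le1$ for small $c_0$, and the coefficient vector of a grid solution has squared norm at most $CL^2$.

Round $\mu^\ast$ to the nearest grid points.
By \eqref{eq:gap}, \eqref{eq:move} and the vanishing of $p^\ast$ and $\nabla p^\ast$ on the support, the objective rises by at most $C\eta^2L^2$.
Also $\|A_\eta\|\le C/\eta$ by \eqref{eq:move}.
After $n$ steps, projected gradient descent is therefore within $CL^2/(n\eta^2)$ of the grid optimum \cite[Theorem 10.21]{Bec}.
So $\epsilon(\hat\mu,\nu^\ast)\le C\eta^2L^2\le L^2$, and Theorem \ref{thm:dist} applies.
\end{proof}

\section{Certifying Uniqueness and Accuracy - Examples}
\label{sec:ex}

In the first three examples take $L=6\pi$ and write $(x,y)=z/3$.
Each $p$ below then has spectrum in the open unit disc, so it equals $A\nu$ for some bounded $\nu$.

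\paragraph{Saddle points cannot be included.}
The function $p=\cos x+\cos y$ has four non-degenerate critical points, $\{0,\pi\}^2$.
Give them the masses $\cos x\cos y$.
This measure has only frequencies with both coordinates odd, so it annihilates every polynomial with spectrum in the convex hull of the spectrum of $p$.
Theorem \ref{thm:exact} thus fails for the full critical set.

\paragraph{Some curvature is needed.}
Let $p=1-\cos x$, let $\mu$ be uniform on the circle $x=0$, and let $b=A\mu-\nu$.
Multiplying $\mu$ by $1+\cos3y$ gives a second solution.
So the zero set in the first claim of Corollary \ref{cor:unique} cannot be allowed to contain a curve.

\paragraph{A power of $\lambda$ is needed.}
The function $p=(\cos x-\cos\delta)^2+1-\cos y$ has minima at $(\pm\delta,0)$ with curvature of order $\delta^2$.
The two features differ by $\cO(\delta)$.
So the exponent $27$ in Corollary \ref{cor:sigma} cannot be replaced by one below $1/2$.

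\paragraph{Three dimensions.}
On $(\reals/2\pi\ints)^3$, the function $p=\sum_j\sin^2z_j$ has spectrum in the octahedron $|\xi_1|+|\xi_2|+|\xi_3|\le2$.
Its eight zeros $\{0,\pi\}^3$ are non-degenerate minima.
The measure with masses $\prod_j\cos z_j$ at these points has only frequencies with three odd coordinates, all outside the octahedron.
Theorem \ref{thm:exact} therefore has no three-dimensional analogue for general convex apertures.

\section{Conclusions}

In planar band-limited deconvolution, the features at the strict extrema of a back-projected dual point are always independent.
For the Airy pattern their conditioning is governed by local curvature, uniformly in the size of the image.
Safe feature elimination and a Hessian test thus certify uniqueness with no rank computation, and the duality gap controls the curved sources even when other parts of the image are ambiguous.

The results have limits.
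The exponents are far from the lower bounds in our examples, and we have not computed the constants, so only the uniqueness test is ready for numerical use.
The model is periodic, and on a grid we prove accuracy rather than exact uniqueness.
Sharp exponents, finite detector windows, and the distribution of the curvature under noise are natural next questions.

\begin{thebibliography}{BHPV}
\small
\bibitem[Ama]{Ama} H.~Amann, \emph{A note on degree theory for gradient mappings}, Proc. Amer. Math. Soc. 85 (1982).
\bibitem[BCRS]{BCRS} E.~Becker, J.-P.~Cardinal, M.-F.~Roy, Z.~Szafraniec, \emph{Multivariate Bezoutians, Kronecker symbol and Eisenbud--Levine formula}, in Algorithms in Algebraic Geometry and Applications, Birkh\"auser, 1996.
\bibitem[Bec]{Bec} A.~Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem[BHPV]{BHPV} W.~Barth, K.~Hulek, C.~Peters, A.~Van de Ven, \emph{Compact Complex Surfaces}, Springer, 2004.
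\bibitem[Bru]{Bru} L.~Brusotti, \emph{Sulla ``piccola variazione'' di una curva piana algebrica reale}, Rend. Accad. Lincei 30 (1921).
\bibitem[CF]{CF} E.~Cand\`es, C.~Fernandez-Granda, \emph{Towards a mathematical theory of super-resolution}, Comm. Pure Appl. Math. 67 (2014).
\bibitem[CLS]{CLS} D.~Cox, J.~Little, H.~Schenck, \emph{Toric Varieties}, AMS, 2011.
\bibitem[DDF]{DDF} T.~Debarre, Q.~Denoyelle, J.~Fageot, \emph{On the uniqueness of solutions for the basis pursuit in the continuum}, arXiv:2009.11855.
\bibitem[DP]{DP} V.~Duval, G.~Peyr\'e, \emph{Exact support recovery for sparse spikes deconvolution}, Found. Comput. Math. 15 (2015).
\bibitem[EBT]{EBT} A.~Eftekhari, T.~Bendory, G.~Tang, \emph{Stable super-resolution of images: a theoretical study}, arXiv:1805.09513.
\bibitem[EVR]{EVR} L.~El Ghaoui, V.~Viallon, T.~Rabbani, \emph{Safe feature elimination in sparse supervised learning}, Pacific J. Optim. 8 (2012).
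\bibitem[FB]{FB} J.~Folberth, S.~Becker, \emph{Safe feature elimination for non-negativity constrained convex optimization}, J. Optim. Theory Appl. 184 (2020); arXiv:1907.10831.
\bibitem[FGS]{FGS} O.~Fercoq, A.~Gramfort, J.~Salmon, \emph{Mind the duality gap: safer rules for the lasso}, ICML, 2015.
\bibitem[FGW]{FGW} A.~Flinth, F.~de Gournay, P.~Weiss, \emph{On the linear convergence rates of exchange and continuous methods for total variation minimization}, arXiv:1906.09919.
\bibitem[GHS]{GHS} M.~Grasmair, M.~Haltmeier, O.~Scherzer, \emph{Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization}, Comm. Pure Appl. Math. 64 (2011).
\bibitem[Kho]{Kho} A.~Khovanskii, \emph{Index of a polynomial vector field}, Funct. Anal. Appl. 13 (1979).
\bibitem[KR]{KR} B.~Kurmanbek, E.~Robeva, \emph{Multivariate super-resolution without separation}, arXiv:2210.09979.
\bibitem[Mai]{Mai} J.~Mairhuber, \emph{On Haar's theorem concerning Chebychev approximation problems having unique solutions}, Proc. Amer. Math. Soc. 7 (1956).
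\bibitem[MC]{MC} V.~Morgenshtern, E.~Cand\`es, \emph{Super-resolution of positive sources: the discrete setup}, arXiv:1504.00717.
\bibitem[Pet]{Pet} I.~Petrowsky, \emph{On the topology of real plane algebraic curves}, Ann. of Math. 39 (1938).
\bibitem[SH]{SH} M.~Slawski, M.~Hein, \emph{Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization}, Electron. J. Stat. 7 (2013).
\bibitem[Wan]{Wan} H.~Wang, \emph{Almost-sure uniqueness of the Gaussian location NPMLE}, arXiv:2609.23903.
\end{thebibliography}

\end{document}
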